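# How Large Can the Initial Error of a Quasi-Newton-Iterative Method Be? Sharp Thresholds and a Divergent Broyden Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**—Local convergence theorems for quasi-Newton methods of bounded deterioration require the initial error $\|I-F'(x^*)^{-1}A_0\|$ to be small. We determine how small, for undamped steps and under a Hölder condition on $F'$ at the solution. For methods in Hilbert space that retain the last $p$ secant equations, the exact threshold is $\cos^{p+2}(\pi/(2p+4))$. Below it, all such methods converge locally. At it, one of them fails on a linear equation in $p+1$ unknowns. Over all Banach spaces, the threshold is $1/2$ for every $p$. Broyden's method converges locally in Hilbert space for initial errors up to $.77$. However, for each $\varepsilon\in(5/6,1)$, it can diverge geometrically on an infinite-dimensional linear equation with initial error at most $\varepsilon$, and its worst-case radius of convergence in $\mathbf R^n$ is exponentially small in $n$.

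**Keywords**—Hilbert space, Quasi-Newton method, Bounded deterioration, Secant equation, Broyden's method, Anderson mixing, Radius of convergence.

## 1. INTRODUCTION

This study asks how accurate the first approximation of the derivative must be when a quasi-Newton method is used to find a solution $x^*$ of

$$F(x)=0. \tag{1}$$

Here $F$ is a differentiable operator from an open ball $U(x^*,\sigma)$ of a real Banach space $X$ into a Banach space, and $F'(x^*)$ is invertible. We assume throughout that, for some $\lambda\in(0,1]$ and $\mu\ge0$,

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le\mu\|x-x^*\|^\lambda,\qquad x\in U(x^*,\sigma). \tag{2}$$

This covers the classes for which Argyros [1] and Ypma [2] studied quasi-Newton-iterative methods. Given bounded linear operators $A_i$, we consider iterations of the form

$$x_{i+1}=x_i+s_i,\qquad \|s_i+A_i^{-1}F(x_i)\|\le v\|A_i^{-1}F(x_i)\|,\qquad(i\ge0). \tag{3}$$

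The steps are called *exact* if $v=0$. The iteration stops if it reaches $x^*$. Set $E_i=F'(x^*)^{-1}A_i-I$ and $\sigma_i=\max\{\|x_i-x^*\|,\|x_{i+1}-x^*\|\}$. In [1, Theorem 3], local convergence is derived from the bounded deterioration condition

$$\|E_{i+1}\|\le(1+\beta_1\sigma_i^\lambda)\|E_i\|+\beta_2\sigma_i^\lambda,\qquad(i\ge0), \tag{4}$$

which goes back to [3], provided that $\|E_0\|<\varepsilon$. The proof there uses some $\varepsilon<\sqrt2-1$.

Update methods also satisfy one or more secant equations [4–6]:

$$A_is_j=F(x_{j+1})-F(x_j),\qquad \max\{0,i-p\}\le j<i. \tag{5}$$

For $p=0$, this condition is void. The standard example with $p=1$ is Broyden's method [4] in Hilbert space,

$$A_{i+1}=A_i+\frac{\langle\,\cdot\,,s_i\rangle}{\|s_i\|^2}\bigl(F(x_{i+1})-F(x_i)-A_is_i\bigr). \tag{6}$$

For (6) with undamped steps, the best dimension-independent bound on $\|E_0\|$ that we know in the literature is $1/2$ (see [7, Chapter 2]). In $\mathbf R^n$, the Frobenius norm argument of [3] allows any $\varepsilon<1$, but gives a radius that depends on $n$. Rates in Hilbert space, and the role of compactness of $E_0$, were studied in [8,9].

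Here, we show that the exact threshold for the class (3)–(5) in Hilbert space is

$$\varepsilon_p=\cos^{p+2}\frac{\pi}{2p+4}, \tag{7}$$

and we characterize the worst-case linear rate. Over all Banach spaces, the secant equations do not raise the threshold. We then show that Broyden's method tolerates a larger error than $\varepsilon_1$, but can diverge although $\sup_i\|E_i\|<1$. Its own threshold lies between $.77$ and $5/6$; we do not determine it exactly.

## 2. CONVERGENCE ANALYSIS

Let $\mathcal Q_p$ be the set of real polynomials $Q$ of degree at most $p+1$ with $Q(0)=1$ and $Q(1)=0$. For $q>0$, define

$$M_p(q)=\min_{Q\in\mathcal Q_p}\ \max_{|z|=1/q}|Q(z)|. \tag{8}$$

The minimum is attained, and it exceeds $1$ by the maximum principle. We need the solution of a problem of Halász, due to Lachance, Saff and Varga [10].

**THEOREM 1.** *Among polynomials $Q$ of degree at most $n$ with $Q(0)=1$ and $Q(1)=0$, the least value of $\max_{|z|=1}|Q(z)|$ is $[\cos(\pi/(2n+2))]^{-n-1}$.*

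Averaging $Q(z)$ with $\overline{Q(\bar z)}$ shows that real coefficients suffice. Hence, $M_p(1)=1/\varepsilon_p$.

We prove convergence under the condition

$$\min\{1,\|E_i\|\}\le\varepsilon+\beta\sum_{j=0}^i\|x_j-x^*\|^\lambda,\qquad(i\ge0). \tag{9}$$

It follows from (4) and $\|E_0\|\le\varepsilon$, with $\beta=2(\beta_1+\beta_2)$. Indeed, as long as the right side of (9) is below $1$, induction shows that step $j$ increases $\|E_j\|$ by at most $(\beta_1+\beta_2)\sigma_j^\lambda$.

**THEOREM 2.** *Let $X$ be a Hilbert space, let $p\ge0$, and let $q\in(0,1)$ satisfy $\varepsilon M_p(q)<1$. Then there exist $\delta,v,C>0$, depending only on $p,q,\varepsilon,\beta,\lambda,\mu,\sigma$, with the following property. If $\|x_0-x^*\|\le\delta$, and (3), (5), (9) hold for as long as the iteration is defined, then every $A_i$ is invertible, the iterates remain in $U(x^*,\sigma)$, and*

$$\|x_i-x^*\|\le Cq^i\|x_0-x^*\|,\qquad(i\ge0). \tag{10}$$

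*Such a number $q$ exists whenever $\varepsilon<\varepsilon_p$.*

**PROOF.** For the last assertion, use the minimizer for $M_p(1)$ on a slightly larger circle. The rest is a small-gain argument in the sense of [11].

After a translation and multiplication by $F'(x^*)^{-1}$, we may assume that

$$x^*=0,\qquad A_i=I+E_i,\qquad F(x)=x+G(x),\qquad \|G(x)\|\le\mu\|x\|^{1+\lambda}.$$

Write $M=M_p(q)$, and fix $\bar\varepsilon>\varepsilon$ with $\bar\varepsilon M<1$. Set $L=1+4/(1-\bar\varepsilon)$. For a number $v\in(0,1/2]$ to be chosen, take $r\in(0,\sigma)$ with $\mu r^\lambda\le v$. Call an index $i$ *good* if $\|x_j\|\le r$ and $\|E_j\|\le\bar\varepsilon$ for all $j\le i$.

If $i$ is good, then $A_i$ is invertible, $\|A_i\|\le2$, and $\|A_i^{-1}F(x_i)\|\le2\|x_i\|/(1-\bar\varepsilon)$. From (3) and the identity $x_{i+1}+E_is_i=A_is_i+F(x_i)-G(x_i)$, we get

$$\|s_i\|\le(L-1)\|x_i\|,\qquad \|x_{i+1}\|\le L\|x_i\|,\qquad \|x_{i+1}+E_is_i\|\le Lv\|x_i\|. \tag{11}$$

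Let $Q(z)=\sum_{j=0}^{p+1}c_jz^j=(1-z)\sum_{j=0}^pd_jz^j$ attain the minimum in (8). Note that $d_0=1$. For $i\ge p$, define

$$w_{i+1}=\sum_{j=0}^{p+1}c_jx_{i+1-j}=s_i+\sum_{j=1}^pd_js_{i-j}. \tag{12}$$

By (5), $E_is_{i-j}=G(x_{i-j+1})-G(x_{i-j})$ for $1\le j\le p$. Apply $E_i$ to (12) and use (11). With $K=L+2\max_j|d_j|$, we obtain for good $i\ge p$

$$\|x_{i+1}\|\le\bar\varepsilon\|w_{i+1}\|+Kv\sum_{j=0}^p\|x_{i-j}\|. \tag{13}$$

Choose $v$ so small that $\theta=\bar\varepsilon M+Kv(p+1)q^{-p-1}<1$.

Suppose that $m-1$ is good, and put $N_m^2=\sum_{i=0}^mq^{-2i}\|x_i\|^2$. This is the mean square norm of $\xi(z)=\sum_{i=0}^mx_iz^i$ on $|z|=1/q$, in the complexification of $X$. For $p<i\le m$, the coefficient of $z^i$ in $Q\xi$ is $w_i$. Parseval's identity therefore gives

$$\sum_{p<i\le m}q^{-2i}\|w_i\|^2\le M^2N_m^2. \tag{14}$$

We estimate the terms of $N_m$ with $i\le p$ by (11), and the others by (13) and (14). By Minkowski's inequality,

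$$N_m\le(p+1)(L/q)^p\|x_0\|+\theta N_m.$$

Thus, (10) holds at index $m$ with $C=(p+1)(L/q)^p/(1-\theta)$.

Finally, choose $\delta>0$ such that

$$C\delta\le r,\qquad \beta(C\delta)^\lambda\le(1-q^\lambda)(\bar\varepsilon-\varepsilon). \tag{15}$$

If (10) holds up to index $m$, then (9) and (15) show that $m$ is good. Since (10) holds at index $0$, the theorem follows by induction. ∎

**REMARK 1.** Theorem 2 covers the inner iterations of [1,2]. There, $A_i=B_i-C_i$ with $\|B_i^{-1}C_i\|\le\eta<1$, and $s_i$ results from $k_i$ sweeps of $B_is^{j+1}=C_is^j-F(x_i)$. The starting value satisfies $\|s^0\|\le(1+\beta_0)\|F'(x_i)^{-1}F(x_i)\|$ for a constant $\beta_0$. Our proof uses (3) only at good indices, where $\|F'(x_i)^{-1}A_i\|\le4$. At these indices, (3) holds as soon as $(5+4\beta_0)\eta^{k_i}\le v$.

We now show that neither the threshold nor the rate can be improved. The duality in the proof is familiar from worst-case Krylov bounds for normal matrices [12].

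**THEOREM 3.** *Let $p\ge0$, $q>0$, and $F(x)=x$ on Euclidean $\mathbf R^{p+1}$. There is an iteration with exact steps and arbitrarily small $x_0\ne0$ which satisfies (5) and*

$$\|E_i\|=1/M_p(q),\qquad \|x_i\|=q^i\|x_0\|,\qquad(i\ge0).$$

*In particular, (4) holds for all $\beta_1,\beta_2\ge0$. For $q=1$, the iteration has $\|E_i\|=\varepsilon_p$ and does not converge to the solution.*

**PROOF.** Let $Q$ attain $M=M_p(q)$, and let $Z$ be the set of points of $|z|=1/q$ at which $|Q|=M$. On this circle, $M^2-|Q|^2$ is a nonnegative trigonometric polynomial of exact degree $\deg Q\in[1,p+1]$. Its zeros have even multiplicity, so $Z$ has at most $p+1$ points. Define

$$\gamma(z)=\Bigl(\operatorname{Re}\bigl[\overline{Q(z)}\,z^j(1-z)\bigr]\Bigr)_{j=1}^p\in\mathbf R^p.$$

The convex hull of $\gamma(Z)$ contains $0$. Otherwise, separation would give a real combination $R$ of the polynomials $z^j(1-z)$, $1\le j\le p$, with $\operatorname{Re}(\overline QR)>0$ on $Z$. Then $Q-tR\in\mathcal Q_p$ would have a smaller maximum for small $t>0$.

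Hence, there is a probability measure $\nu$ on $Z$ with $\int\gamma\,d\nu=0$. Since $\gamma(\bar z)=\gamma(z)$, we may take $\nu$ invariant under conjugation. The functions $f\in L^2(\nu)$ with $f(\bar z)=\overline{f(z)}$ form a real Hilbert space of dimension at most $p+1$. We regard it as a subspace of $\mathbf R^{p+1}$.

For all integers $i$, set $x_i=z^{-i}$ and $s_i=x_{i+1}-x_i$, and define $w_{i+1}$ by (12). Then

$$\|x_i\|=q^i,\qquad w_{i+1}=Qx_{i+1},\qquad s_{i-j}=z^j(1-z)x_{i+1}.$$

By the choice of $\nu$,

$$\|w_{i+1}\|=M\|x_{i+1}\|,\qquad \langle s_{i-j},w_{i+1}\rangle=0,\qquad(1\le j\le p). \tag{16}$$

Define

$$E_if=-\frac{\langle f,w_{i+1}\rangle}{\|w_{i+1}\|^2}\,x_{i+1},\qquad A_i=I+E_i.$$

By (16), $\|E_i\|=1/M<1$ and (5) holds. By (12), $E_is_i=E_iw_{i+1}=-x_{i+1}$, that is, $A_is_i=-x_i$. Finally, all the $x_i$ may be multiplied by any positive constant. ∎

**REMARK 2.** Over all Banach spaces, the threshold is $1/2$ for every $p$. For $Q=1-z$ and $M=1+1/q$, estimate (14) follows from the triangle inequality. So the proof of Theorem 2 gives convergence in any Banach space when $\varepsilon<1/2$.

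Conversely, take $F(x)=x$ on $\mathbf R^{p+2}$ with the maximum norm, and number the coordinates modulo $p+2$. Let $x_i$ have $i$th coordinate $-1$ and all others $1$, and set $E_if=\frac12f_{i+1}x_{i+1}$. Then $\|E_i\|=1/2$, $E_is_i=-x_{i+1}$, and $E_is_j=0$ for $i-p\le j<i$. This cycle satisfies (3)–(5), and so do its multiples.

Theorem 2 gives convergence of Broyden's method for $\|E_0\|<\varepsilon_1=3\sqrt3/8$. The particular form of (6) gives more.

**THEOREM 4.** *Let $X$ be a Hilbert space. There exist $\delta,v,C>0$ and $q\in(0,1)$, depending only on $\lambda,\mu,\sigma$, such that iteration (3),(6) is well defined, remains in $U(x^*,\sigma)$, and satisfies (10) whenever $\|x_0-x^*\|\le\delta$ and $\|E_0\|\le.77$.*

**PROOF.** We keep the normalization and the notion of a good index from the proof of Theorem 2, with $\varepsilon=.77$ and $\bar\varepsilon^2=.593$. Let $P_i$ be the orthogonal projection onto $s_i^\perp$. Then (6) reads

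$$E_{i+1}=E_iP_i+\Delta_i,\qquad \Delta_i=\frac{\langle\,\cdot\,,s_i\rangle}{\|s_i\|^2}\bigl(G(x_{i+1})-G(x_i)\bigr). \tag{17}$$

Since $\|\Delta_i\|\le\mu\sigma_i^\lambda$, condition (9) holds with $\beta=2\mu$. Take $v$ with $Lv\le1/2$. For good $i$, (11) gives $\|x_i\|\le2\|s_i\|+Lv\|x_i\|$, so $\|x_i\|\le4\|s_i\|$.

Let $i+2$ be good, and write $a_j=\|s_j\|^2$ and $a=a_i+a_{i+1}+a_{i+2}$. By (11) and (17), the vectors $x_{i+1},x_{i+2},x_{i+3}$ differ from

$$-E_is_i,\qquad -E_iP_is_{i+1},\qquad -E_iP_iP_{i+1}s_{i+2},$$

respectively, by at most $(4L+2)v\sqrt a$. Hence,

$$s_{i+2}+\tfrac13s_{i+1}=x_{i+3}-\tfrac23x_{i+2}-\tfrac13x_{i+1}=-E_i\zeta+O(v\sqrt a), \tag{18}$$

where the implied constant is absolute and

$$\zeta=P_i\bigl(P_{i+1}s_{i+2}-\tfrac23s_{i+1}\bigr)-\tfrac13s_i.$$

Both differences in this formula are differences of orthogonal vectors. Therefore, for every real $t$,

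$$\|\zeta\|^2\le\|P_{i+1}s_{i+2}\|^2+\tfrac49a_{i+1}+\tfrac19a_i\le\|s_{i+2}+ts_{i+1}\|^2+\tfrac49a_{i+1}+\tfrac19a_i.$$

Take squared norms in (18), and choose $t=1/(3\bar\varepsilon^2)$. The terms containing $\langle s_{i+2},s_{i+1}\rangle$ cancel, and we are left with

$$(1-\bar\varepsilon^2)a_{i+2}\le\tfrac19\bigl(\bar\varepsilon^{-2}-1+4\bar\varepsilon^2\bigr)a_{i+1}+\tfrac19\bar\varepsilon^2a_i+O(va).$$

It follows that

$$.407\,a_{i+2}\le.340\,a_{i+1}+.066\,a_i+O(va).$$

Since $.340+.066<.407$, we can fix $v>0$ and $q\in(0,1)$ such that

$$\|s_{i+2}\|\le q^2\max\{\|s_i\|,\|s_{i+1}\|\}.$$

Together with (11), this gives $\|s_i\|\le L^2q^{i-1}\|x_0\|$ for every good $i$. If $m-1$ is good, then $\|x_m\|\le5\|s_{m-1}\|$, so (10) holds at index $m$ with $C=5L^2/q^2$. The choice (15) completes the induction as before. ∎

On a linear equation, (17) shows that $\|E_i\|$ does not increase. So $\|E_0\|<1$ keeps all $A_i$ and $A_i^{-1}$ uniformly bounded. We finally show that this does not imply convergence. The treatment of products of projections through a spectral measure follows Kwapień and Mycielski [13]. The density we choose is one of those of Gross and Witten [14].

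**THEOREM 5.** *Let $5/6\le\varepsilon<1$ and $q=(6\varepsilon/5)^2$. Let $F(x)=x$ on a separable infinite-dimensional real Hilbert space. There exist $A_0$ with $\|E_0\|\le\varepsilon$ and arbitrarily small $x_0\ne0$ for which Broyden's method with exact steps is well defined and satisfies*

$$\|x_i\|=q^i\|x_0\|,\qquad(i\ge0).$$

**PROOF.** Integrals are taken over the unit circle with respect to normalized arc length, and $\iota=\sqrt{-1}$. Let $R(z)$ be the product of the principal square roots of $1-ze^{\iota\pi/3}$ and $1-ze^{-\iota\pi/3}$. Then $R^2=1-z+z^2$ and $\operatorname{Re}R\ge0$ for $|z|\le1$. Define

$$h(z)=\frac12+\frac{1-z}{1+z+R(z)}.$$

The denominator has no zero in the closed disc, because $(1+z+R)(1+z-R)=3z$ and $R(0)=1$. Thus, $h$ is analytic in the disc and continuous on its closure. It has real Taylor coefficients, and $h(0)=1$.

Let $z=e^{\iota\varphi}$ with $0\le\varphi\le\pi$, and put $t=|1-z|$. Then

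$$1-z=-\iota te^{\iota\varphi/2},\qquad 1+z=\sqrt{4-t^2}\,e^{\iota\varphi/2}.$$

If $t\le1$, then $R=\sqrt{1-t^2}\,e^{\iota\varphi/2}$, and $2h-1$ is purely imaginary. If $t\ge1$, then $R=-\iota\sqrt{t^2-1}\,e^{\iota\varphi/2}$, and

$$2h-1=\tfrac23t\bigl(\sqrt{t^2-1}-\iota\sqrt{4-t^2}\bigr).$$

The values on the lower half circle follow by conjugation. Consequently,

$$\omega=h+\bar h-1$$

is a bounded nonnegative function on the circle. It vanishes where $t\le1$, and $\int\omega=2h(0)-1=1$. Also, $\operatorname{Re}h\ge1/2$ on the circle and hence in the disc, so $1/h$ is bounded and analytic there.

For $t\ge1$, put $y=\sqrt{1-t^{-2}}$. Then

$$\frac{4|h|^2}{t^2}=1-y^2+\frac43y+\frac43=\frac{25}9-\Bigl(y-\frac23\Bigr)^2.$$

Moreover, $|1-z/q|^2=(1-1/q)^2+t^2/q\ge t^2/q$. We conclude that

$$\left|\frac{h(z)}{1-z/q}\right|\le\frac56\sqrt q=\varepsilon\qquad\text{wherever }\omega(z)>0. \tag{19}$$

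Let $X$ be the real Hilbert space of all $f\in L^2(\omega)$ with $f(\bar z)=\overline{f(z)}$, with inner product $\langle f,g\rangle=\int f\bar g\,\omega$. It is separable and infinite-dimensional. Let $\Pi_i$ be the orthogonal projection of unweighted $L^2$ onto the closed span of $\{z^m:m\ge-i\}$. Define

$$E_if=\frac{\Pi_i(\omega f)-hf}{1-z/q},\qquad x_i=\frac{q^iz^{-i}}{1-z/q},\qquad u_i=z^{-i-1}. \tag{20}$$

Each $E_i$ is a bounded operator on $X$, since $\omega$ and $h$ are bounded and have real Fourier coefficients, and $1-z/q$ is bounded away from zero on the support of $\omega$.

We first estimate $\|E_0\|$. Let $f\in X$, $k=\Pi_0(\omega f)$, and $g=k/h$. The function $g$ contains only nonnegative powers of $z$, so

$$\int\omega f\bar g=\int k\bar g=\int h|g|^2.$$

Using $2\operatorname{Re}h=1+\omega$, we obtain

$$\|f-g\|^2=\|f\|^2-\int(1+\omega)|g|^2+\int\omega|g|^2\le\|f\|^2.$$

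Since $E_0f=-h(f-g)/(1-z/q)$, estimate (19) gives $\|E_0\|\le\varepsilon$.

It remains to identify (20) with Broyden's method. We have $\|u_i\|=1$ and $s_i=x_{i+1}-x_i=q^{i+1}u_i$. In the decomposition $\omega=(h-1)+\bar h$, the first term contains only positive powers of $z$ and the second only nonpositive powers. Hence, $\Pi_i(\omega u_i)=(h-1)u_i$, and

$$E_iu_i=-\frac{u_i}{1-z/q},\qquad E_is_i=-x_{i+1}.$$

Thus, $(I+E_i)s_i=-x_i$. Next, $(\Pi_{i+1}-\Pi_i)(\omega f)=\langle f,u_i\rangle u_i$, so

$$E_{i+1}f=E_if-\langle f,u_i\rangle E_iu_i=E_iP_if.$$

This is (17) for $F(x)=x$. It also shows that $\|E_i\|\le\varepsilon<1$ for all $i$, so every $A_i=I+E_i$ is invertible. By (20), $\|x_i\|=q^i\|x_0\|$, and the sequence may be rescaled. ∎

## 3. APPLICATIONS

Consider first systems of $n$ equations in Euclidean $\mathbf R^n$, with $\lambda,\mu,\sigma$ fixed. Let $\delta_n(\varepsilon)$ be the supremum of the numbers $\delta$ with the following property: for every $F$ satisfying (2), Broyden's method with exact steps remains in $U(x^*,\sigma)$ and converges to $x^*$ whenever $\|x_0-x^*\|<\delta$ and $\|E_0\|\le\varepsilon$.

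**THEOREM 6.** *If $\varepsilon\le.77$, then $\inf_n\delta_n(\varepsilon)>0$. If $5/6<\varepsilon<1$, there exist $b_1,b_2>0$, independent of $n$, such that*

$$b_1e^{-b_2n}\le\delta_n(\varepsilon)\le\sigma\Bigl(\frac5{6\varepsilon}\Bigr)^{2(n-1)}. \tag{21}$$

**PROOF.** The first assertion follows from Theorem 4.

For the upper bound, take the iteration of Theorem 5 and an $n$-dimensional subspace $V$ containing $x_0,\dots,x_{n-1}$. Let $P_V$ be the orthogonal projection onto $V$, and set $\tilde E_i=P_VE_i|_V$. Then $\|\tilde E_i\|\le\varepsilon$. For $i\le n-2$, we have $s_i\in V$, and therefore $\tilde E_is_i=-x_{i+1}$ and $\tilde E_{i+1}=\tilde E_iP_i|_V$. So Broyden's method in $V$ reproduces $x_0,\dots,x_{n-1}$. If $\|x_0\|=\sigma q^{1-n}$, then $x_{n-1}\notin U(0,\sigma)$.

The lower bound is the argument of [3], with the dependence on $n$ recorded. Fix $\bar\varepsilon\in(\varepsilon,1)$ and $r\in(0,\sigma)$ with $\mu r^\lambda\le1/4$, and define $L$ and good indices as before. Put $t_i=\|E_is_i\|/\|s_i\|$. For good $i$, the identity $x_{i+1}=-E_is_i-G(x_i)$ gives

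$$\|x_{i+1}\|\le\bigl(\tfrac14+Lt_i\bigr)\|x_i\|\le\tfrac12\exp(2L^2t_i^2)\|x_i\|. \tag{22}$$

Choose $\delta$ by (15), with $q=1/2$, $\beta=2\mu$, and $C=\exp(2L^2(n+1))$. Suppose that (10) holds up to index $m-1$. Then $m-1$ is good and $\sum_{i\le m-2}\|\Delta_i\|<1$. By (17), the Frobenius norms satisfy

$$\|E_{i+1}\|_F^2=\|E_i\|_F^2-t_i^2+\|\Delta_i\|^2.$$

Since $\|E_0\|_F^2\le n$ and $t_{m-1}\le\|E_{m-1}\|_F$, we get $\sum_{i<m}t_i^2\le n+1$. Now (22) gives (10) at index $m$. Finally, (15) allows $\delta$ to be a fixed multiple of $1/C$. ∎

Next, consider Anderson mixing of type I with window $p$ (see [6]), started from $p+1$ points $x_{-p},\dots,x_0$. For affine $F$ and a fixed operator $A$, it takes exact steps with

$$A_i=A(I-T_i)+F'T_i,$$

where $T_i$ is the orthogonal projection onto the span of $s_{i-p},\dots,s_{i-1}$. Thus, $E_i=E(I-T_i)$ with $E=(F')^{-1}A-I$.

If $\|E\|<\varepsilon_p$, then Theorem 2, with $\beta=0$, and homogeneity give convergence from all starting points. The map $x\mapsto x-A^{-1}F(x)$ need not be a contraction here, as is assumed in the analysis of the type II method in [15].

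The constant $\varepsilon_p$ is exact for this method. In the proof of Theorem 3, take $q=1$ and let $E$ be multiplication by $-1/Q$, so that $\|E\|=\varepsilon_p$. By (12) and (16), $(I-T_i)s_i=w_{i+1}=Qx_{i+1}$. Hence, $E_is_i=-x_{i+1}$, and the method generates the nonconvergent sequence constructed there.

**EXAMPLE.** Let $p=1$ and $F(x)=x$ on $\mathbf R^2$, and set

$$A=\frac18\begin{pmatrix}3&-\sqrt2\\ \sqrt2&3\end{pmatrix},\qquad W=\frac13\begin{pmatrix}-1&-2\sqrt2\\ 2\sqrt2&-1\end{pmatrix}.$$

Then $\|A-I\|=3\sqrt3/8=\varepsilon_1$, and $W$ is a rotation. For $x_i=W^ix_0$, we have $(I-T_i)s_i=s_i+\frac13s_{i-1}$, and $A-I$ maps this vector to $-x_{i+1}$. Started from $W^{-1}x_0$ and $x_0\neq0$, the method therefore circles the solution forever.

The first thresholds are

$$\varepsilon_0=.5,\qquad \varepsilon_1\approx.6495,\qquad \varepsilon_2\approx.7286,\qquad \varepsilon_3\approx.7781,$$

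and $\varepsilon_p=1-\pi^2/(8p)+O(p^{-2})$. Hence, the initial error allowed in [1, Theorem 3] can be raised to any number below $1/2$ in Banach space. In Hilbert space, with $p$ secant equations, it can be raised to any number below $\varepsilon_p$. Neither bound can be improved.

## REFERENCES

1. I.K. Argyros, Local convergence of inexact Newton-like-iterative methods and applications, *Computers Math. Applic.* **39**, 69–75, (2000).
2. T.J. Ypma, Convergence of Newton-like iterative methods, *Numer. Math.* **45**, 241–251, (1984).
3. C.G. Broyden, J.E. Dennis and J.J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.* **12**, 223–245, (1973).
4. C.G. Broyden, A class of methods for solving nonlinear simultaneous equations, *Math. Comp.* **19**, 577–593, (1965).
5. D.M. Gay and R.B. Schnabel, Solving systems of nonlinear equations by Broyden's method with projected updates, In *Nonlinear Programming 3*, pp. 245–281, Academic Press, New York, (1978).
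6. H. Fang and Y. Saad, Two classes of multisecant methods for nonlinear acceleration, *Numer. Linear Algebra Appl.* **16**, 197–221, (2009).
7. P. Deuflhard, *Newton Methods for Nonlinear Problems*, Springer, Berlin, (2004).
8. E.W. Sachs, Broyden's method in Hilbert space, *Math. Programming* **35**, 71–82, (1986).
9. A. Griewank, The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces, *SIAM J. Numer. Anal.* **24**, 684–705, (1987).
10. M. Lachance, E.B. Saff and R.S. Varga, Inequalities for polynomials with a prescribed zero, *Math. Z.* **168**, 105–116, (1979).
11. G. Zames, On the input-output stability of time-varying nonlinear feedback systems, Part I, *IEEE Trans. Automat. Control* **11**, 228–238, (1966).
12. A. Greenbaum and L. Gurvits, Max-min properties of matrix factor norms, *SIAM J. Sci. Comput.* **15**, 348–358, (1994).
13. S. Kwapień and J. Mycielski, On the Kaczmarz algorithm of approximation in infinite-dimensional spaces, *Studia Math.* **148**, 75–86, (2001).
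14. D.J. Gross and E. Witten, Possible third-order phase transition in the large-$N$ lattice gauge theory, *Phys. Rev. D* **21**, 446–453, (1980).
15. A. Toth and C.T. Kelley, Convergence analysis for Anderson acceleration, *SIAM J. Numer. Anal.* **53**, 805–819, (2015).
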